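# A SHORT PROOF OF THE WEIGHTED BOOTSTRAP LIMIT THEOREM FOR THE BICKEL–ROSENBLATT STATISTIC

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Mojirsheibani (2010) showed that the weighted bootstrap versions of the Bickel–Rosenblatt statistic and of its Studentized form have the same extreme value limit as the original statistics. We give a short proof that needs no strong approximation theorem for empirical processes. The weights, listed in the order of the data, form a random walk. Skorokhod's embedding of this walk leads directly to a stationary Gaussian process, whose maximum has a classical limit law. The kernel is symmetric, unimodal and compactly supported, with the smoothness required by Bickel and Rosenblatt. The other hypotheses are weaker than the original ones: the i.i.d. unit-variance weights need only four moments, the density need only be positive and Lipschitz near $[0,1]$, and the bandwidth is $n^{-\delta}$ with $0<\delta<1/2$. The limit also holds conditionally on the data, in probability.

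*Keywords and phrases:* kernel density estimator, maximal deviation, weighted bootstrap, Skorokhod embedding.

*AMS Classification:* 62G07, 62G09, 60G70.

## 1 Introduction

Consider an i.i.d. sample $X_1,\dots,X_n$ of real random variables with density $f$, distribution function $F$ and empirical distribution function $F_n$. For a kernel $K$ and the bandwidth $h=n^{-\delta}$, put

$$f_n(t)=\frac1{nh}\sum_{i=1}^n K\Big(\frac{t-X_i}{h}\Big).$$

Confidence bands for $f$ on $[0,1]$ can be based on either of the statistics

$$M_n=\sup_{0\le t\le1}\sqrt{\frac{nh}{f(t)}}\,|f_n(t)-f(t)|,\qquad \widehat M_n=\sup_{0\le t\le1}\sqrt{\frac{nh}{f_n(t)}}\,|f_n(t)-f(t)|.$$

Throughout, a statistic is set equal to $+\infty$ if the estimate in its denominator is not positive on all of $[0,1]$. We work under the following conditions.

**Condition (K)**

**K(i).** $K$ is a bounded symmetric probability density that is nonincreasing on $[0,\infty)$ and zero outside $[-A,A]$.

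**K(ii).** $K$ is absolutely continuous on $(-A,A)$. If $K(A-)=0$, then $\int (K')^2<\infty$.

**Condition (f)**

The density $f$ is positive and Lipschitz on a compact interval $J$ whose interior contains $[0,1]$.

Write

$$\lambda=\int K^2,\qquad K_1=\frac{K(A-)^2}{\lambda},\qquad K_2=\frac1{2\lambda}\int (K')^2,\qquad \ell_n=\sqrt{2\delta\log n},$$

and let $\Lambda(x)=\exp(-2e^{-x})$. The centering constants are

$$d_n=\ell_n+\frac1{\ell_n}\times\begin{cases}\log\big(K_1\ell_n/\sqrt{2\pi}\big),&K_1>0,\\[2pt] \log\big(\sqrt{K_2/2}\,/\pi\big),&K_1=0.\end{cases}\tag{1.1}$$

Condition K(ii) is the setting in which Bickel and Rosenblatt (1973) computed these constants, and its second sentence says only that $d_n$ is finite. Mojirsheibani (2010) abbreviates absolute continuity to the existence of $K'$ almost everywhere. That wording must be read in Bickel and Rosenblatt's sense, since it would otherwise admit step kernels for which (1.1) is the wrong centering. Section 2.1 gives such a kernel and the correct constant.

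**Theorem 1** (Bickel and Rosenblatt (1973)). *Assume (K) and (f). Assume also that $f$ is bounded, that $f^{1/2}$ is absolutely continuous with a bounded derivative, and that $f''$ exists and is bounded. If $1/5<\delta<1/2$, then the distribution functions of $\ell_n(\lambda^{-1/2}M_n-d_n)$ and $\ell_n(\lambda^{-1/2}\widehat M_n-d_n)$ converge to $\Lambda$.*

This convergence is slow (Hall (1991)), which is the reason for turning to the bootstrap. Mojirsheibani (2010, Theorem 2) proved that a weighted bootstrap reproduces the limit $\Lambda$. His proof calls on four results:

- the Brownian bridge approximation of the weighted bootstrap empirical process by Horváth, Kokoszka and Steinebach (2000), at the rate of Komlós, Major and Tusnády (1975);
- Bickel and Rosenblatt's limit theorem for a nonstationary Gaussian process;
- Theorem 1;
- a bound of Devroye (1978) on the kernel estimator.

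The proof in this note uses none of these. Apart from elementary facts, it needs Skorokhod's embedding and the limit law for the maximum of a stationary Gaussian process. Neither concerns the bootstrap or the empirical process. The second identifies $\Lambda$ and $d_n$, and it underlies the earlier proof as well.

## 2 Main Results

Weighted bootstrap approximations for kernel estimators have been obtained in two main ways. One starts from a sharp approximation of the whole bootstrap empirical process; see Bouzebda and El-Dakkak (2009) and Mojirsheibani (2010, 2012). The other uses high-dimensional comparison or coupling theorems, together with anti-concentration bounds; see Chernozhukov, Chetverikov and Kato (2014), Deng and Zhang (2020), and Cattaneo, Masini and Underwood (2026). These methods give better rates or apply in several dimensions. For the one-dimensional limit theorem much less is needed: a coupling error close to $n^{-1/4}$ is already negligible against $h^{1/2}$ when $\delta<1/2$.

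The ingredients of our argument are old. Sorting by one variable and embedding the partial sums of another in Brownian motion is the method of Bhattacharya (1974), which is the closest precedent for Step 1 below. The error estimate there follows Strassen (1967). Neumann and Kreiss (1998) used Skorokhod embedding in their work on the wild bootstrap for autoregression. Bickel and Rosenblatt themselves worked with a coupling of this accuracy, due to Brillinger (1969), and Steps 2 and 4 are short versions of their reduction to a stationary process and their covariance calculation. Our contribution is to combine these ideas into a direct proof of the bootstrap theorem.

Given weights $\epsilon_1,\dots,\epsilon_n$ with average $\bar\epsilon$, the bootstrap estimator is

$$f_{nn}(t)=\frac1{nh}\sum_{i=1}^n(1+\epsilon_i-\bar\epsilon)K\Big(\frac{t-X_i}{h}\Big),\tag{2.1}$$

and the bootstrap statistics are

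$$M_{nn}=\sup_{0\le t\le1}\sqrt{\frac{nh}{f_n(t)}}\,|f_{nn}(t)-f_n(t)|,\qquad \widehat M_{nn}=\sup_{0\le t\le1}\sqrt{\frac{nh}{f_{nn}(t)}}\,|f_{nn}(t)-f_n(t)|.$$

**Condition (M)**

The weights are i.i.d. and independent of the sample, with variance $1$ and a finite fourth moment.

**Theorem 2.** *Assume (K), (f) and (M), and let $0<\delta<1/2$. Let $Y_n$ be either $\ell_n(\lambda^{-1/2}M_{nn}-d_n)$ or $\ell_n(\lambda^{-1/2}\widehat M_{nn}-d_n)$. Then*

$$\lim_{n\to\infty}P\{Y_n\le x\}=\exp(-2e^{-x})\qquad\text{for every }x.\tag{2.2}$$

*Moreover, $\sup_x|P\{Y_n\le x\mid X_1,\dots,X_n\}-\Lambda(x)|\to0$ in probability.*

The theorem of Mojirsheibani (2010) is (2.2) under the assumptions of Theorem 1, for weights whose moment generating function is finite near zero. Those assumptions imply ours.

*Proof.* Adding a constant to the weights does not change (2.1), so we assume $E\epsilon_1=0$. Fix $\gamma\in(\delta,1/2)$, and take $n$ large enough that $[-Ah,1+Ah]\subset J$. We use the Kolmogorov–Smirnov bound $\sup|F_n-F|=O_P(n^{-1/2})$ and the following textbook result (Billingsley (1995), Theorem 37.7).

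**Lemma 2.1** (Skorokhod's embedding). *Let $\epsilon$ have mean $0$, variance $1$ and a finite fourth moment. There exist a standard Brownian motion $W$ and random times $0=T_0\le T_1\le\cdots$ such that the variables $W(T_k)-W(T_{k-1})$ are i.i.d. copies of $\epsilon$, and the variables $T_k-T_{k-1}$ are i.i.d. with mean $1$ and finite variance.*

**Step 1: Embed the weights in the order of the data.** Take $W$ and $(T_k)$ independent of the sample. Let $R_i$ be the rank of $X_i$ (ties have probability zero), and set

$$\epsilon_i=W(T_{R_i})-W(T_{R_i-1}).$$

Given the sample, this is a fixed permutation of an i.i.d. vector. The sample and the weights therefore have the joint law prescribed by (M), and it suffices to prove the theorem for these weights.

Put $W_n(u)=n^{-1/2}W(nu)$ and $\tau_n(s)=T_{nF_n(s)}/n$. The observations not exceeding $s$ have ranks $1,\dots,nF_n(s)$, so the sum of their weights telescopes:

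$$n^{-1/2}\sum_{i=1}^n\epsilon_i\mathbf 1\{X_i\le s\}=W_n(\tau_n(s)).$$

By Kolmogorov's maximal inequality,

$$\sup_s|\tau_n(s)-F(s)|\le \frac1n\max_{k\le n}|T_k-k|+\sup_s|F_n(s)-F(s)|=O_P(n^{-1/2}).$$

In particular, $\sup\tau_n\le2$ with probability tending to one. Each $W_n$ is a standard Brownian motion, so its $\gamma$-Hölder constant on $[0,2]$ is finite almost surely and has a law that does not depend on $n$. Hence, with $G_n(s)=W_n(F(s))$,

$$\sup_s\Big|n^{-1/2}\sum_{i=1}^n\epsilon_i\mathbf 1\{X_i\le s\}-G_n(s)\Big|=O_P(n^{-\gamma/2}).\tag{2.3}$$

**Step 2: Pass to short intervals.** The function $q=f^{-1/2}$ is Lipschitz on $J$. Define $B_n(s)=\int_0^s q\,dG_n$ for $s\in J$. This Wiener integral is a continuous centered Gaussian process with independent increments. Its increment over $[a,b]$ has variance $\int_a^b q^2f=b-a$, so $B_n$ is a Brownian motion on $J$.

Write $B_n(I)$ and $G_n(I)$ for the increments over an interval $I$, and $|I|$ for its length. If $I\subset J$ has endpoints $a\le t\le b$, integration by parts gives

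$$|B_n(I)-q(t)G_n(I)|=\Big|\big[(q-q(t))G_n\big]_a^b-\int_a^b q'G_n\Big|\le 2|I|\,\|q'\|_\infty\sup_{[0,1]}|W_n|.$$

Combining this with (2.3), we get

$$\frac{1}{\sqrt{nf(t)}}\sum_{i=1}^n\epsilon_i\mathbf 1\{X_i\in I\}=B_n(I)+O_P(n^{-\gamma/2}+h),\tag{2.4}$$

uniformly over $t\in[0,1]$ and intervals $I$ with $t\in I\subset[t-Ah,t+Ah]$. Over the same range, the Kolmogorov–Smirnov bound and the Lipschitz property of $f$ give

$$\frac1n\sum_{i=1}^n\mathbf 1\{X_i\in I\}=f(t)|I|+O_P(n^{-1/2}+h^2).\tag{2.5}$$

Since $G_n$ and $F$ are continuous, both estimates hold whether or not $I$ contains its endpoints.

**Step 3: Integrate over the level sets of the kernel.** For $0<y<K(0)$, condition K(i) shows that $I_{t,y}=\{s:K((t-s)/h)>y\}$ is an interval of the kind just considered. Also,

$$K\Big(\frac{t-s}h\Big)=\int_0^{K(0)}\mathbf 1\{s\in I_{t,y}\}\,dy,\qquad \int_0^{K(0)}|I_{t,y}|\,dy=h.\tag{2.6}$$

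Let $c=\frac12\min(\gamma-\delta,\delta)>0$. Integrating (2.5) over $y$ and dividing by $h$ gives

$$\sup_{0\le t\le1}|f_n(t)-f(t)|=O_P(n^{\delta-1/2}+h)=O_P(n^{-c}).\tag{2.7}$$

Next, integrate (2.4) over $y$ and divide by $\sqrt h$. The error becomes $O_P(n^{-(\gamma-\delta)/2}+\sqrt h)=O_P(n^{-c})$. By (2.1), the left side becomes

$$\sqrt{\frac{nh}{f(t)}}\,\big(f_{nn}(t)-f_n(t)+\bar\epsilon f_n(t)\big),$$

in which the last term contributes $O_P(\sqrt h)$, by (2.7) and $\bar\epsilon=O_P(n^{-1/2})$. Thus, uniformly in $t\in[0,1]$,

$$\sqrt{\frac{nh}{f(t)}}\,\big(f_{nn}(t)-f_n(t)\big)=\sqrt\lambda\,Z_n(t)+O_P(n^{-c}),\tag{2.8}$$

where

$$Z_n(t)=\frac1{\sqrt{\lambda h}}\int_0^{K(0)}B_n(I_{t,y})\,dy.$$

**Step 4: Find the limit for the Gaussian process.** By (2.6) and Brownian scaling, $(Z_n(t))_{0\le t\le 1}$ has the law of $(Z(t/h))_{0\le t\le1}$, where

$$Z(u)=\lambda^{-1/2}\int K(u-v)\,dB(v)$$

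and $B$ is a two-sided Brownian motion. The process $Z$ is stationary and Gaussian, and its representation as an integral of Brownian increments over $y$ shows that it has continuous paths. Its covariance $r$ vanishes outside $[-2A,2A]$ and satisfies

$$1-r(u)=\frac1{2\lambda}\int\big(K(v+u)-K(v)\big)^2dv.$$

If $K_1=0$, then $K$ is absolutely continuous on the line and its difference quotients converge to $K'$ in $L^2$. Hence $1-r(u)\sim K_2u^2$ as $u\to0$, with $K_2>0$.

If $K_1>0$, let $\nu$ be the finite signed measure $dK$. For $u>0$ we have $K(v+u)-K(v)=\nu((v,v+u])$ for almost every $v$. Fubini's theorem and dominated convergence then give, as $u\downarrow0$,

$$\frac{1-r(u)}u=\frac1{2\lambda}\iint\Big(1-\frac{|x-x'|}u\Big)_+\nu(dx)\,\nu(dx')\longrightarrow\frac1{2\lambda}\sum_x\nu(\{x\})^2.\tag{2.9}$$

Under K(ii), the only atoms of $\nu$ are at $\pm A$, so this limit is $K_1$.

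We can now apply Pickands' (1969) theorem in its two-sided form. For this form see Bickel and Rosenblatt (1973, Appendix A), or Seleznjev (1991) as restated in Tan, Hashorva and Peng (2012, Theorem A(iv)). The latter has $C=1$, and the general case follows by rescaling time.

**Lemma 2.2.** *Let $Z$ be a centered stationary Gaussian process with continuous paths. Suppose that its covariance has compact support and satisfies $r(u)=1-C|u|^\alpha+o(|u|^\alpha)$ as $u\to0$, where $C>0$ and $\alpha\in\{1,2\}$. Put $\ell=\sqrt{2\log T}$ and*

$$b_T=\ell+\frac1\ell\times\begin{cases}\log\big(C\ell/\sqrt{2\pi}\big),&\alpha=1,\\[2pt]\log\big(\sqrt{C/2}\,/\pi\big),&\alpha=2.\end{cases}$$

*Then $P\{\ell(\sup_{[0,T]}|Z|-b_T)\le x\}\to\Lambda(x)$ for every $x$, as $T\to\infty$.*

For $T=1/h=n^\delta$ we have $\ell=\ell_n$ and $b_T=d_n$. With $S_n=\sup_{[0,1]}|Z_n|$, the distribution function of $Y_n^0=\ell_n(S_n-d_n)$ therefore converges to $\Lambda$. In particular, $S_n=O_P(\ell_n)$.

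**Step 5: Replace the denominator.** By (2.8),

$$\sup_{[0,1]}|f_{nn}-f_n|=O_P(\ell_n/\sqrt{nh})=O_P(n^{-c}),$$

because $nh\ge n^{1/2}$ and $c<1/4$. Together with (2.7), this shows that $f_n/f$ and $f_{nn}/f$ both equal $1+O_P(n^{-c})$, uniformly on $[0,1]$. So both estimates are positive there with probability tending to one. By (2.8) again, each of $\lambda^{-1/2}M_{nn}$ and $\lambda^{-1/2}\widehat M_{nn}$ equals $S_n+O_P(\ell_nn^{-c})$. Hence

$$Y_n-Y_n^0=O_P(n^{-c}\log n)=o_P(1),$$

which proves (2.2).

Finally, $Y_n^0$ is a function of $W$ and is thus independent of the sample. Write $P^*$ for probability given the sample, and for $\eta>0$ put $p_n=P^*\{|Y_n-Y_n^0|>\eta\}$. Then $Ep_n\to0$, and for all $x$,

$$P\{Y_n^0\le x-\eta\}-p_n\le P^*\{Y_n\le x\}\le P\{Y_n^0\le x+\eta\}+p_n.$$

Since $\Lambda$ is uniformly continuous and $P\{Y_n^0\le x\}\to\Lambda(x)$ uniformly in $x$, the conditional statement follows on letting $n\to\infty$ and then $\eta\to0$. $\square$

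### 2.1 Examples

The truncated Gaussian kernel used in the simulations of Mojirsheibani (2010) satisfies (K) with $K_1>0$. The Epanechnikov kernel $\frac34(1-u^2)_+$ satisfies (K) with $\lambda=3/5$, $K_1=0$ and $K_2=5/4$. Student weights with five degrees of freedom, scaled to have variance one, satisfy (M) but have no exponential moment, so the original theorem does not cover them.

Condition K(ii) entered the proof only in the expansion of $r$ in Step 4. The approximation (2.8) and the limit (2.9) hold under K(i) alone. Consequently, Theorem 2 remains true for every kernel that satisfies K(i) and has at least one jump, provided that $K_1$ in (1.1) is replaced by

$$\frac1{2\lambda}\sum_x\big(K(x+)-K(x-)\big)^2.\tag{2.10}$$

For example, take $K=\frac14\mathbf 1_{[-1,1]}+\frac18\mathbf 1_{[-2,2]}$ and $A=2$. This kernel satisfies K(i), and $K'=0$ almost everywhere. Here $\lambda=5/16$ and $K_1=1/20$, whereas (2.10) equals $1/4$. With the uncorrected centering (1.1), the limit in (2.2) is therefore $\exp(-10e^{-x})$. This is why K(ii) cannot be weakened to differentiability almost everywhere.
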